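\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{fullpage}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Cx}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\clip}{\operatorname{clip}}
\newcommand{\score}{\operatorname{sc}}
\newcommand{\wtO}{\widetilde{O}}
\newcommand{\whSigma}{\widehat{\Sigma}}
\newcommand{\eps}{\epsilon}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ii}{\mathrm{i}}

\allowdisplaybreaks
\title{Gap-free Differentially Private Eigenvectors\\ and Matrix Functions for Gaussian Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
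\maketitle

\begin{abstract}
We show that, for Gaussian data, any eigenvector of the covariance matrix $\Sigma$ can be approximated under $(\eps,\delta)$-differential privacy from as few samples as the top one, with no assumption on gaps or on the condition number. We also show that, for a given vector $b$, a single private release estimates $f(\Sigma)b$ for every function $f$ with the smallest error possible for that $f$. Both algorithms are computationally efficient and optimal up to logarithmic factors.
\end{abstract}

\section{Introduction}

The leading principal direction of a $d$-dimensional Gaussian can be found privately and efficiently from a number of samples nearly linear in $d$ \cite{EN26,GKTY26}. In contrast, privately estimating the covariance matrix in spectral norm takes about $d^{3/2}$ samples \cite{BHS23,Nar23}. Ene and Nguyen \cite{EN26} obtain the linear bound with a power iteration whose matrix-vector products are clipped and perturbed. This method is tied to the top of the spectrum in two ways: its iterates drift toward the largest eigenvalue, and its noise is proportional to that eigenvalue. We ask whether the linear bound is tied to the top as well. Can the bottom eigenvector, or one from the middle of the spectrum, be found at the same price? Power iteration applies one particular function of the covariance to one vector. What is the price of applying any other function?

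A dataset is a list $y_1,\dots,y_n\in\R^d$, and neighboring datasets differ in one entry. Privacy must hold for all datasets, with $0<\eps\le1$ and $0<\delta<1/10$. Accuracy is measured when the $y_i$ are independent draws from $N(0,\Sigma)$, where $\Sigma\succ0$ is unknown and has eigenvalues $\lambda_1\ge\dots\ge\lambda_d$. Running times are counted in exact arithmetic. The notation $\wtO$ hides powers of the logarithms of the parameters, and $c,C$ denote positive absolute constants.

We call a unit vector $x$ an \emph{$\alpha$-approximate $j$-th eigenvector} if
\begin{equation}
\left\|(\Sigma+\lambda_jI)^{-1/2}(\Sigma-\lambda_jI)x\right\|\le\alpha\sqrt{\lambda_j}.\label{eq:goal}
\end{equation}
Equivalently, $x^\top q(\Sigma/\lambda_j)x\le\alpha^2$, where $q(s)=(s-1)^2/(s+1)$. For $\alpha\le1$ this implies the two usual guarantees. First, $s+1\le q(s)+4$ and the Cauchy--Schwarz inequality give
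\[
|x^\top\Sigma x-\lambda_j|\le3\alpha\lambda_j.
\]
Second, suppose $|\lambda_i-\lambda_j|\ge\gamma\lambda_j$ for all $i\ne j$, where $\gamma\le1$. Then $q(\lambda_i/\lambda_j)\ge\gamma^2/3$, so the sine of the angle between $x$ and the $j$-th eigenvector is at most $2\alpha/\gamma$.

\begin{thm}\label{thm:eig}
Let $0<\alpha\le1$ and $1\le j\le d$. There is a polynomial-time $(\eps,\delta)$-differentially private algorithm that, for every $\Sigma\succ0$, returns an $\alpha$-approximate $j$-th eigenvector with probability at least $0.9$ from
\[
n=\wtO\left(\frac{d}{\alpha^2}+\frac{d}{\eps\alpha}\right)
\]
samples. If $d\ge5$, $\alpha\le1/32$ and $\delta\le\eps/\sqrt d$, then for each $j$, every private algorithm with this guarantee needs $\Omega(d/\alpha^2+d/(\eps\alpha))$ samples.
\end{thm}

The case $j=1$ recovers the bound of \cite{EN26}. The algorithm needs no prior information about $\Sigma$, and the sample size does not depend on $\lambda_1/\lambda_j$, even logarithmically.

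For the second question, fix a public unit vector $b$ and a public interval $[\lambda_-,\lambda_+]\subset(0,\infty)$. We extend each bounded function $f:[\lambda_-,\lambda_+]\to\R$ to $(0,\infty)$ by its values at the two endpoints. Define
\[
\omega_f(r)=\sup\{|f(s)-f(t)|:|\log(s/t)|\le r\},\qquad h=\sqrt{\frac dn}+\frac{d}{\eps n}.
\]
The next theorem identifies $\omega_f(h)$ as the optimal error. In it, $\wtO$ also hides powers of $\log(\lambda_+/\lambda_-)$.

\begin{thm}\label{thm:fun}
Suppose $n\ge n_0$, where $n_0=\wtO(d/\eps)$. There is an $(\eps,\delta)$-differentially private algorithm that is not given $f$ and releases a list of vectors. From this list one can compute an estimate $\widehat b_f$ for any $f$. Both steps take time polynomial in $n$, $d$ and $\log(\lambda_+/\lambda_-)$.
\begin{enumerate}
\item For every $\Sigma\succ0$ and every $f$, with probability at least $0.9$,
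\[
\|\widehat b_f-f(\Sigma)b\|\le\wtO(1)\cdot\omega_f(h).
\]
If $\eps\ge1/d$, then with probability at least $0.9$ this holds for all $f$ simultaneously.
\item Suppose $d\ge3$, $h\le1$ and $\delta\le\eps/\sqrt d$. For each nonconstant $f$, no private algorithm, even one designed for that $f$, has error at most $\omega_f(h)/800$ with probability $0.9$ for all $\Sigma$ with spectrum in $[\lambda_-,\lambda_+]$.
\end{enumerate}
\end{thm}

For example, if the interval contains the spectrum, then $(\log\Sigma)b$ is estimated with error $\wtO(h)$ and $\Sigma^{-1/2}b$ with error $\wtO(h/\sqrt{\lambda_-})$. As another example, let $f$ rise linearly in $\log s$ from $0$ at $\lambda e^{-\gamma}$ to $1$ at $\lambda e^{\gamma}$, where $\gamma\le1$. Then $f(\Sigma)b$ is the projection of $b$ onto the principal components above $\lambda$, softened near the threshold. Error $\alpha$ costs $\wtO(d/(\alpha\gamma)^2+d/(\eps\alpha\gamma))$ samples, regardless of the number and the size of those components.

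\textbf{Related work.} The top eigenvector was treated with a gap in \cite{LKJO22}, inefficiently without one in \cite{LKO22}, and efficiently without one in \cite{EN26,GKTY26}. The algorithms of \cite{CXZ24,DS26} estimate a whole leading eigenspace, at a cost that grows with its dimension. Private eigenvalues are studied in \cite{BLMS26}. For general $j$ or $f$, the best efficient method we know of without polynomial dependence on the condition number is to post-process the covariance estimate of Brown, Hopkins and Smith \cite{BHS23}. That method has $d^{3/2}$ in place of $d$ in the privacy term.

We use the stable weights of \cite{BHS23}, propose-test-release \cite{DL09}, and the idea of shaping noise by a covariance that is never released \cite{BGSUZ21}. The closest algorithm is the private least squares estimator of Brown et al.\ \cite{ISSP24}, which filters points first by leverage and then by residual. It solves one positive definite system and has an additive $d/\eps^2$ term in its sample complexity. We need many systems with complex shifts close to the spectrum. We clip all of them jointly by a contraction, which avoids both composition over the shifts and the second factor of $1/\eps$. Reducing matrix functions to shifted systems is standard in numerical analysis \cite{HHT08}, and it was used for non-private principal component projection in \cite{FMMS16}. Our lower bound is a score attack \cite{CWZ23} on a spiked model like that of \cite{CXZ24}.

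\section{Preliminaries}

Write $\whSigma=\frac1n\sum_iy_iy_i^\top$. For weights $w$, write $\Sigma_w=\frac1n\sum_iw_iy_iy_i^\top$, and identify sets with their indicator weights. We abbreviate $A-zI$ to $A-z$. The first lemma collects two standard concentration bounds.

\begin{lem}[see \cite{DS01}]\label{lem:conc}
If $n\ge d$, then $\|\Sigma^{-1/2}\whSigma\Sigma^{-1/2}-I\|\le C_0\sqrt{d/n}$ with probability at least $0.99$, where $C_0\ge1$ is an absolute constant. A centered Gaussian vector in $\R^d$ with covariance at most $\sigma^2I$ has norm at most $\sigma(\sqrt d+\sqrt{2t})$ with probability at least $1-e^{-t}$.
\end{lem}

The next lemma compares Gaussians with nearby means and covariances.

\begin{lem}\label{lem:gauss}
Let $g$ be a real standard Gaussian vector of any dimension, and let $\|m\|+\|E\|_F\le\xi\le1/6$. For every measurable set $U$,
\[
\Prob[m+(I+E)g\in U]\le e^{C\xi\log(1/\delta)}\,\Prob[g\in U]+\delta.
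\]
\end{lem}

\begin{proof}
Let $H=E+E^\top+E^\top E$, so $\|H\|_F\le3\xi\le1/2$. At the point $m+(I+E)g$, the logarithm of the ratio of the two densities is
\[
\tfrac12\|m\|^2+\tfrac12\big(\tr H-\log\det(I+H)\big)+m^\top(I+E)g+\tfrac12\big(g^\top Hg-\tr H\big).
\]
The first two terms are $O(\xi^2)$. By the Gaussian tail bound and the Hanson--Wright inequality, the last two are $O(\xi\log(1/\delta))$ except with probability $\delta$.
\end{proof}

Given a failure probability $\beta\le1/10$, we set
\begin{equation}
k=\left\lceil\frac{C_1}{\eps}\log\frac1{\beta\delta}\right\rceil,\qquad L=4\log\frac{3n}{\beta},\qquad D=dL,\qquad\pi(s)=\frac1{1+\beta e^{\eps s/14}},\label{eq:params}
\end{equation}
where $C_1$ is a large constant. In particular, $k\ge8$. We use the following form of propose-test-release.

\begin{lem}\label{lem:ptr}
Let $\score$ map datasets to $[0,k]$ and change by at most $7$ between neighbors. Suppose a mechanism $M$ returns $\bot$ when $\score=k$, and has $(\eps/2,\delta)$-indistinguishable outputs on any two neighbors whose scores are both below $k$. Then running $M$ with probability $\pi(\score)$, and returning $\bot$ otherwise, is $(\eps,\delta)$-DP.
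\end{lem}

\begin{proof}
Both $\pi(\score)$ and $1-\pi(\score)$ change by a factor of at most $e^{\eps/2}$ between neighbors. This settles the case where both scores are below $k$. In the other case both scores are at least $k-7$. Then $M$ is run with probability at most $\pi(k-7)\le\delta$, and the bound on $1-\pi(\score)$ suffices.
\end{proof}

The last lemma is the stable weighting of \cite{BHS23}. We include a proof in the form we need. When comparing neighbors, we regard their weights as vectors on the common list of $n+1$ points, with weight zero on the absent point. Primes refer to the second dataset.

\begin{lem}\label{lem:weights}
Suppose $n\ge8kD$. In polynomial time one can compute a score $\score_1\in\{0,\dots,k\}$ and weights $w\in[0,1]^n$ such that the following hold, with $A=\Sigma_w$.
\begin{enumerate}
\item If $\whSigma\succ0$ and $y_i^\top\whSigma^{-1}y_i\le D$ for all $i$, then $\score_1=0$ and all weights are $1$.
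\item The score changes by at most $2$ between neighbors, and $A\succ0$ whenever $\score_1<k$.
\item If two neighbors both have score below $k$, then $\|w-w'\|_1\le4$. Call $i$ \emph{active} if $w_i+w'_i>0$. For active $i$, both $y_i^\top A^{-1}y_i$ and $y_i^\top A'^{-1}y_i$ are at most $8D$. The matrix $\Delta=A^{-1/2}(A'-A)A^{-1/2}$ satisfies $\|\Delta\|_F\le32D/n\le1/2$.
\end{enumerate}
\end{lem}

\begin{proof}
For $0\le r\le2k+1$, define $D_r\le2D$ by $1/D_r=1/D-r/n$. Call a set $S$ \emph{$r$-good} if $\Sigma_S\succ0$ and $y_iy_i^\top\preceq D_r\Sigma_S$ for all $i\in S$. The union $S_r$ of all $r$-good sets is $r$-good or empty, and it increases with $r$. To compute it, repeatedly delete a violating point, returning $\varnothing$ if the matrix becomes singular. Set
\[
\score_1=\min\Big\{k,\ \min_{0\le r\le k}(r+n-|S_r|)\Big\},\qquad w=\frac1k\sum_{r=k+1}^{2k}\one_{S_r}.
\]
Part 1 is immediate.

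Suppose the neighbors differ at $i^*$. If $S$ is $r$-good, then $\Sigma_{S\setminus\{i^*\}}\succeq(1-D_r/n)\Sigma_S=(D_r/D_{r+1})\Sigma_S$. Hence $S_r\setminus\{i^*\}\subseteq S'_{r+1}$, and the score changes by at most $2$. If $\score_1<k$, then $S_{k+1}$ misses fewer than $k$ points, so
\[
A\succeq\Sigma_{S_{k+1}}\succeq(1-2kD/n)\Sigma_{S_{2k}}\succeq\tfrac12\Sigma_{S_{2k}}\succ0.
\]
This proves part 2, and shows that $y_iy_i^\top\preceq4DA$ whenever $w_i>0$.

For $i\ne i^*$, the same inclusion gives $w_i-w'_i\le\frac1k\one[i\notin S'_{k+1}]$, and these bounds sum to at most $1$. Adding the symmetric bound and the two versions of point $i^*$ gives $\|w-w'\|_1\le4$. Therefore $A'\succeq(1-16D/n)A\succeq A/2$, and likewise $A\succeq A'/2$. This gives the bound $8D$. Finally, $\|\Delta\|_F\le\|w-w'\|_1\cdot8D/n$.
\end{proof}

\section{The clipped private shifted solver}

Both theorems rest on a private algorithm for solving $(\whSigma-z)x_z=b$ for all $z$ in a finite nonempty set $Z\subset\Cx\setminus[0,\infty)$. Its cost is governed by any public number $\Gamma$ such that
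\begin{equation}
\sum_{z\in Z}\frac{(s+|z|)^2}{|s-z|^2}\le\Gamma^2\qquad\text{for all }s>0.\label{eq:Gamma}
\end{equation}
The same $s$ appears in every term. Thus many shifts can be close to the real axis at little extra cost, provided they are close to different parts of it. Write $|A-z|^{-2}=(A-z)^{-1}(A-\bar z)^{-1}$. For every $A\succ0$, condition \eqref{eq:Gamma} implies
\begin{equation}
|Z|\le\Gamma^2,\qquad\sum_zA^2|A-z|^{-2}\preceq\Gamma^2I,\qquad\sum_z|z|\,A\,|A-z|^{-2}\preceq\frac{\Gamma^2}4I.\label{eq:sums}
\end{equation}

We store the vectors $\sqrt{|z|}\,x_z$ as the columns of a matrix $X\in\Cx^{d\times Z}$. Let $B$ have columns $\sqrt{|z|}\,b$, and let $\cS_A$ be the invertible linear map that multiplies column $z$ by $A-z$. The systems then read $\cS_{\whSigma}X=B$.

Let $\clip_\rho$ be the projection onto the Euclidean ball of radius $\rho$ in $\Cx^Z$. Given weights $w$ and a radius $R$, define
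\begin{align*}
\rho(X)&=\min\Big\{\rho\ge R:\ \sum_iw_i\one\big[\|y_i^\top X\|>\rho\big]\le2k\Big\},\\
\cE(X)&=\frac1n\sum_iw_i\,y_i\left(y_i^\top X-\clip_{\rho(X)}(y_i^\top X)\right).
\end{align*}
So $\cE(X)$ is the part of the product $\Sigma_wX$ that clipping removes.

\begin{algorithm}[H]
\caption{Clipped private shifted solver}\label{alg:solver}
\begin{algorithmic}[1]
\STATE \textbf{Input}: Datapoints $y_1,\dots,y_n$, unit vector $b\in\R^d$, shifts $Z$, bound $\Gamma$, parameters $\eps,\delta,\beta$
\STATE Take $k,L,D,\pi$ from \eqref{eq:params}. Let $R=\Gamma\sqrt L$, $T=\lceil\log_2n\rceil+1$ and $\tau=70kR\sqrt D/n$
\STATE Compute $\score_1$, $w$ and $A=\Sigma_w$ by Lemma \ref{lem:weights}. If $\score_1=k$, set $\score=k$ and \textbf{return} $\bot$
\STATE Let $X_0=0$. \textbf{For} $t=0,\dots,T-1$, let $X_{t+1}=\cS_A^{-1}(B+\cE(X_t))$
\STATE Let $\score_2=\min_{r\in\{0,\dots,k\}}\Big(r+\sum_iw_i\one\big[\|y_i^\top X_T\|>\frac R2(1+\frac rk)\big]\Big)$ and $\score=\min\{k,\score_1+\score_2\}$
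\STATE If $\score=k$, \textbf{return} $\bot$. Otherwise \textbf{return} $\bot$ with probability $1-\pi(\score)$
\STATE Sample $G=(g_z)_{z\in Z}\in\Cx^{d\times Z}$ with independent $N(0,1)$ real and imaginary parts
\STATE \textbf{Return} $(\widetilde x_z)_{z\in Z}$, where $\sqrt{|z|}\,\widetilde x_z$ is column $z$ of $X_T+\tau\cS_A^{-1}(A^{1/2}G)$
\end{algorithmic}
\end{algorithm}

The running time is polynomial in $n$, $d$ and $|Z|$. We only run the algorithm when its public parameters satisfy
\begin{equation}
n\ge300\,kD\Gamma.\label{eq:n}
\end{equation}
Note that $\tau=\wtO(\Gamma\sqrt d/(\eps n))$, and that \eqref{eq:n} implies $\tau\sqrt d\le1/4$.

\textbf{Analysis outline.} The radius $\rho(X)$ is chosen so that little weight is ever clipped. Section \ref{sec:privacy} shows that this makes the iteration a contraction, and deduces privacy. Section \ref{sec:noclip} shows that on Gaussian data the algorithm usually solves the empirical systems exactly, with noisy right-hand sides. Section \ref{sec:inverse} analyzes inverse iteration with such noise, and Section \ref{sec:rational} reduces an arbitrary function to a fixed set of shifts. Section \ref{sec:lower} gives the hard instance, and Section \ref{sec:main} proves the two theorems.

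\section{Privacy}\label{sec:privacy}

Fix two neighbors with $\score_1,\score'_1<k$. For $X,W\in\Cx^{d\times Z}$, define
\[
\|X\|_\infty=\max_{i\text{ active}}\|y_i^\top X\|,\qquad\|W\|_*=\min\Big\{\sum_i\|\xi_i\|:\ W=\frac1n\sum_{i\text{ active}}y_i\xi_i\Big\},
\]
where the $\xi_i\in\Cx^Z$ are row vectors. Both are norms, because the active points span $\R^d$.

\begin{lem}\label{lem:contract}
For either dataset and all $W,X,\widetilde X$,
\begin{equation}
\|\cS_A^{-1}W\|_\infty\le\frac{\|W\|_*}{24k},\qquad\|\cE(X)-\cE(\widetilde X)\|_*\le8k\|X-\widetilde X\|_\infty.\label{eq:contract}
\end{equation}
Moreover, $\|\cS_AX_T-\cE(X_T)-B\|_*\le R$.
\end{lem}

\begin{proof}
For active $i,i'$, Lemma \ref{lem:weights} and \eqref{eq:sums} give
\[
|y_i^\top(A-z)^{-1}y_{i'}|\le8D\|A(A-z)^{-1}\|\le8D\Gamma.
\]
Hence $\|\cS_A^{-1}W\|_\infty\le(8D\Gamma/n)\|W\|_*$, and \eqref{eq:n} gives the first inequality.

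The definition of $\rho$ implies $|\rho(X)-\rho(\widetilde X)|\le\|X-\widetilde X\|_\infty$. The map $(\xi,\rho)\mapsto\xi-\clip_\rho(\xi)$ is $1$-Lipschitz in each argument. So the row vector attached to each point changes by at most $2\|X-\widetilde X\|_\infty$. It vanishes for both $X$ and $\widetilde X$ outside a set of points of weight at most $4k$. This proves the second inequality.

Together, the two inequalities show that the update contracts $\|\cdot\|_\infty$ by a factor of $3$. By Cauchy--Schwarz and \eqref{eq:sums},
\[
\|X_1-X_0\|_\infty^2\le8D\sum_z|z|\,\|A^{1/2}(A-z)^{-1}b\|^2\le2D\Gamma^2.
\]
Thus $\|X_T-X_{T-1}\|_\infty\le\sqrt{2D}\,\Gamma/n$. The matrix $\cS_AX_T-\cE(X_T)-B$ equals $\cE(X_{T-1})-\cE(X_T)$, so its norm is at most $8k\sqrt{2D}\,\Gamma/n\le1\le R$.
\end{proof}

Next we compare the final iterates $X=X_T$ and $X'=X'_T$ of the two runs.

\begin{lem}\label{lem:stable}
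If also $\score_2<k$, then $\|\cS_{A'}(X-X')\|_*\le12R$ and $\score'_2\le\score_2+5$.
\end{lem}

\begin{proof}
Since $\score_2<k$, the points with $\|y_i^\top X\|>R$ have $w$-weight less than $k$. Their $w'$-weight is less than $k+4\le2k$. So $\rho(X)=\rho'(X)=R$, and
\[
\big(\cS_{A'}X-\cE'(X)\big)-\big(\cS_AX-\cE(X)\big)=\frac1n\sum_i(w'_i-w_i)\,y_i\clip_R(y_i^\top X).
\]
The right-hand side has $\|\cdot\|_*$-norm at most $4R$. By Lemma \ref{lem:contract}, both $\cS_AX-\cE(X)$ and $\cS_{A'}X'-\cE'(X')$ are within $R$ of $B$. Setting $W=\cS_{A'}(X-X')$ and using \eqref{eq:contract}, we obtain
\[
\|W\|_*\le6R+\|\cE'(X)-\cE'(X')\|_*\le6R+8k\|X-X'\|_\infty\le6R+\tfrac13\|W\|_*.
\]
Therefore $\|W\|_*\le12R$, and $\|X-X'\|_\infty\le R/(2k)$.

Let $r<k$ attain the minimum in $\score_2$. An active point that exceeds threshold number $r+1$ for $X'$ also exceeds threshold number $r$ for $X$. Hence $\score'_2\le\score_2+1+\|w-w'\|_1\le\score_2+5$.
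\end{proof}

\begin{prop}\label{prop:privacy}
Under \eqref{eq:n}, Algorithm \ref{alg:solver} is $(\eps,\delta)$-DP.
\end{prop}

\begin{proof}
We verify the hypotheses of Lemma \ref{lem:ptr}. First we show $\score'\le\score+7$. This is trivial if $\score=k$. If $\score'_1=k$, it follows from $\score\ge\score_1\ge k-2$. In the remaining case it follows from Lemmas \ref{lem:weights} and \ref{lem:stable}.

Now suppose $\score,\score'<k$. Let $F=A^{1/2}(I+\Delta)^{1/2}$. Since $FF^\top=A'$, the two released matrices are distributed as
\[
X+\tau\cS_A^{-1}(A^{1/2}G)\qquad\text{and}\qquad X'+\tau\cS_{A'}^{-1}(FG).
\]
Apply the affine bijection $V\mapsto\tau^{-1}F^{-1}\cS_{A'}(V-X')$ to both. The second becomes $G$. The first has mean $M=\tau^{-1}F^{-1}\cS_{A'}(X-X')$. Active points satisfy $\|F^{-1}y_i\|^2\le8D$, so Lemma \ref{lem:stable} gives
\[
\|M\|_F\le\frac{12R\sqrt{8D}}{n\tau}\le\frac1{2k}.
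\]
Column $z$ of its noise is $(I+E_z)g_z$, where
\[
I+E_z=F^{-1}(A'-z)(A-z)^{-1}A^{1/2}=(I+\Delta)^{-1/2}\big(I+\Delta A(A-z)^{-1}\big).
\]
Since $\|\Delta\|\le1/2$, we have $\|E_z\|_F\le\|\Delta\|_F+2\|\Delta A(A-z)^{-1}\|_F$. The first two bounds in \eqref{eq:sums} now give
\[
\Big(\sum_z\|E_z\|_F^2\Big)^{1/2}\le3\Gamma\|\Delta\|_F\le\frac{96D\Gamma}n.
\]
Viewing the complex blocks $E_z$ as real matrices multiplies this norm by $\sqrt2$, and the result is at most $1/(2k)$ by \eqref{eq:n}. Lemma \ref{lem:gauss} with $\xi=1/k$ gives one direction of $(\eps/2,\delta)$-indistinguishability when $C_1$ is large. Exchanging the datasets gives the other.
\end{proof}

\section{Rotation invariance and the no-clipping event}\label{sec:noclip}

In \cite{EN26}, clipping is ruled out because the iterates are private and hence nearly independent of each sample. Our iterates $X_t$ are not private. We use instead that, without clipping, they depend on the data only through $\whSigma$.

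\begin{lem}\label{lem:rotation}
Let the data be Gaussian with $n\ge d$. Let $H\succeq0$ be a function of $\whSigma$ and of randomness independent of the data. For every $i$,
\[
\Prob\big[y_i^\top Hy_i>L\tr(H\whSigma)\big]\le\sqrt2\,e^{-L/4}\le\frac\beta{2n}.
\]
\end{lem}

\begin{proof}
The law of the $n\times d$ data matrix is invariant under left multiplication by orthogonal matrices. So it equals $\sqrt n\,O\whSigma^{1/2}$, where $O$ is a uniformly random matrix with orthonormal columns, independent of $\whSigma$. Condition on $\whSigma$ and $H$, and assume $H\ne0$.

For a unit vector $v$, the variable $\zeta=v^\top\whSigma^{-1/2}y_i$ is $\sqrt n$ times a coordinate of a uniform unit vector in $\R^n$. Its even moments are at most those of $N(0,1)$, so $\E e^{\zeta^2/4}\le\sqrt2$. Diagonalizing $\whSigma^{1/2}H\whSigma^{1/2}$ writes $y_i^\top Hy_i/\tr(H\whSigma)$ as a convex combination of such variables $\zeta^2$. Jensen's and Markov's inequalities finish the proof.
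\end{proof}

\begin{prop}\label{prop:noclip}
Let the data be Gaussian and assume \eqref{eq:n}. The inputs $b$ and $Z$ may depend on $\whSigma$ and on independent randomness. With probability at least $1-2\beta$, Algorithm \ref{alg:solver} returns the \emph{ideal output}
\begin{equation}
\widetilde x_z=(\whSigma-z)^{-1}\Big(b+\frac{\tau}{\sqrt{|z|}}\,\whSigma^{1/2}g_z\Big),\qquad z\in Z.\label{eq:ideal}
\end{equation}
\end{prop}

\begin{proof}
Let $X=\cS_{\whSigma}^{-1}B$. Apply Lemma \ref{lem:rotation} with $H=\whSigma^{-1}$ and with $H=\operatorname{Re}(XX^*)$. The value of $\tr(H\whSigma)$ is $d$ in the first case, and at most $\Gamma^2/4$ in the second by \eqref{eq:sums}. So with probability at least $1-\beta$, every $i$ satisfies
\[
y_i^\top\whSigma^{-1}y_i\le D\qquad\text{and}\qquad\|y_i^\top X\|\le R/2.
\]
On this event $A=\whSigma$, $\cE(X)=0$, $X_1=\dots=X_T=X$ and $\score=0$. The algorithm then returns $\bot$ with probability $1-\pi(0)\le\beta$.
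\end{proof}

\section{Noisy inverse iteration}\label{sec:inverse}

Let $0<a\le1$, and let $W\succ0$ be a fixed matrix with an eigenvalue in $[1-a,1+a]$. Define
\[
\phi(s)=\operatorname{Im}\frac{a}{s-1-\ii a}=\frac{a^2}{(s-1)^2+a^2}.
\]
Starting from a uniformly random unit vector $x_0$, consider the iteration
\begin{equation}
p_t=\phi(W)x_t+\sigma\big(W\phi(W)\big)^{1/2}g_t,\qquad x_{t+1}=\frac{p_t}{\|p_t\|},\qquad g_t\stackrel{\mathrm{iid}}{\sim}N(0,I_d).\label{eq:inverse}
\end{equation}
It stops and returns $x_{t+1}$ as soon as $\|p_t\|\ge1/8$. The idea is that every $p_t$ has a small residual, so a long $p_t$ is a good answer. If $p_t$ is short, normalizing it doubles the correlation with the target eigenvector.

\begin{lem}\label{lem:inverse}
Let $T_1=\lceil\log_2(100\sqrt d)\rceil+1$. If $\sigma\le c/\sqrt{d\log T_1}$ for a small constant $c$, then with probability at least $0.98$ the iteration stops within $T_1$ rounds and its output $x$ satisfies $\|q(W)^{1/2}x\|\le16a$.
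\end{lem}

\begin{proof}
Let $v$ be a unit eigenvector with eigenvalue in $[1-a,1+a]$, and let $m_t=|v^\top x_t|$. With probability at least $0.99$, we have $m_0\ge1/(100\sqrt d)$. By Lemma \ref{lem:conc} and a union bound, with probability at least $0.99$ all $t<T_1$ satisfy
\[
\sigma\|g_t\|\le1\qquad\text{and}\qquad\sqrt2\,\sigma|v^\top g_t|\le\frac1{400\sqrt d}.
\]
Assume both events. At the eigenvalue $s$ of $v$, we have $\phi(s)\ge1/2$ and $s\phi(s)\le2$. So $m_t\ge m_0$ implies $|v^\top p_t|\ge m_t/4$. By induction, each round that does not stop has $m_{t+1}\ge2m_t$. Since $m_t\le1$, the iteration stops within $T_1$ rounds.

For all $s>0$, both $q(s)\phi(s)^2$ and $q(s)s\phi(s)$ are at most $(s-1)^2\phi(s)\le a^2$. Hence $\|q(W)^{1/2}p_t\|\le a+a\sigma\|g_t\|\le2a$. Dividing by $\|p_t\|\ge1/8$ proves the lemma.
\end{proof}

\section{Rational approximation with fixed poles}\label{sec:rational}

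Let $K=\log(\lambda_+/\lambda_-)>0$ and $\kappa=K+17(1+\log n)$. For an integer $1\le N\le n$, let $J=\lceil NK\rceil$ and
\[
t_l=\lambda_-e^{l/N},\qquad Z_l=\{z\in\Cx:z^N=-t_l^N\},\qquad Z=Z_1\cup\dots\cup Z_J.
\]
These shifts do not depend on $f$. The first lemma shows that all of them together cost little more than the one closest to the positive real axis.

\begin{lem}\label{lem:poles}
The set $Z$ satisfies \eqref{eq:Gamma} with $\Gamma=N\sqrt\kappa$.
\end{lem}

\begin{proof}
Write $z=t_le^{\ii\pi m/N}$ with $m$ odd and $|m|\le N$, and write $s=\lambda_-e^{y/N}$. Then
\[
|s-z|^2=4st_l\left(\sinh^2\frac{y-l}{2N}+\sin^2\frac{\pi m}{2N}\right)\ge st_l\,\frac{(y-l)^2+4m^2}{N^2}.
\]
Since $(s+t_l)^2\le|s-z|^2+4st_l$, the term for $z$ in \eqref{eq:Gamma} is at most $1+4N^2/((y-l)^2+4m^2)$. For fixed $m$,
\[
\sum_{l\in\mathbb Z}\frac1{(y-l)^2+4m^2}\le\frac1{4m^2}+\frac\pi{2|m|}\le\frac2{|m|}.
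\]
So the whole sum is at most $NJ+16N^2(1+\log N)\le N^2\kappa$.
\end{proof}

Given $f$, put $\omega=\omega_f(1/N)$ and $c_l=f(t_l)-f(t_{l-1})$, so that $|c_l|\le\omega$. Define
\begin{equation}
r_f(s)=f(\lambda_-)+\sum_{l=1}^Jc_l\,\frac{s^N}{s^N+t_l^N}=f(\lambda_+)+\frac1N\sum_{l=1}^Jc_l\sum_{z\in Z_l}\frac z{s-z}.\label{eq:rational}
\end{equation}
The second equality follows by taking the logarithmic derivative of $s^N+t_l^N=\prod_{z\in Z_l}(s-z)$.

\begin{lem}\label{lem:approx}
For all $s>0$, we have $|r_f(s)-f(s)|\le5\omega$.
\end{lem}

\begin{proof}
The step function $f(\lambda_-)+\sum_lc_l\one[s\ge t_l]$ is within $\omega$ of $f$. For $s=\lambda_-e^{y/N}$, the ratio $s^N/(s^N+t_l^N)$ is within $e^{-|y-l|}$ of $\one[s\ge t_l]$. Finally, $\sum_le^{-|y-l|}\le2/(1-1/e)<4$.
\end{proof}

The next lemma passes from $\whSigma$ to $\Sigma$. Its proof is a factorization argument of the kind used for operator Lipschitz functions \cite{AP16}.

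\begin{lem}\label{lem:perturb}
If $\|\Sigma^{-1/2}\whSigma\Sigma^{-1/2}-I\|\le1/(2N)$, then $\|r_f(\whSigma)-r_f(\Sigma)\|\le\kappa\omega/4$.
\end{lem}

\begin{proof}
The hypothesis lets us write $\Sigma-\whSigma=\whSigma^{1/2}H\Sigma^{1/2}$ with $\|H\|\le1/N$. By the resolvent identity, for unit vectors $v,v'$,
\[
\big|v^\top(r_f(\whSigma)-r_f(\Sigma))v'\big|\le\frac\omega{N^2}\sum_{z\in Z}|z|\,\|\whSigma^{1/2}(\whSigma-z)^{-1}v\|\,\|\Sigma^{1/2}(\Sigma-z)^{-1}v'\|.
\]
By Cauchy--Schwarz and \eqref{eq:sums}, the sum is at most $\Gamma^2/4=N^2\kappa/4$.
\end{proof}

\section{A hard instance}\label{sec:lower}

Both lower bounds come from one family. Fix $t>0$, $0<|\theta|\le1/2$ and a unit vector $b$. For a unit vector $u\perp b$, let
\[
v=\frac{b+u}{\sqrt2},\qquad\Sigma_u=t(I+\theta vv^\top).
\]

\begin{lem}\label{lem:lower}
Let $d\ge3$ and $\delta\le\eps/\sqrt d$. Suppose that for every $u$, an $(\eps,\delta)$-DP algorithm given $n$ samples from $N(0,\Sigma_u)$ returns $\widehat u$ with $\|\widehat u-u\|\le1/2$ with probability at least $0.9$. Then $|\theta|>h/50$.
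\end{lem}

\begin{proof}
Project $\widehat u$ onto the unit ball of $b^\perp$, which does not increase the error. Then $m(u)=\E_u\widehat u$ satisfies $\langle m(u),u\rangle\ge0.45-0.1=0.35$.

Let $\Pi$ be the projection onto $\{b,u\}^\perp$. The gradient of the log-density of one sample, as $u$ moves on the unit sphere of $b^\perp$, is
\[
\psi(y)=\frac{\theta}{\sqrt2\,t(1+\theta)}\,(v^\top y)\,\Pi y.
\]
The factors $v^\top y$ and $\Pi y$ are independent. So $\psi$ has mean zero and covariance $\frac{\theta^2}{2(1+\theta)}\Pi\preceq\theta^2I$. Differentiating under the integral shows that the tangential divergence of $m$ is $\sum_i\E_u\langle\widehat u,\psi(y_i)\rangle$. For uniform $u$, the divergence theorem on this $(d-2)$-dimensional sphere gives
\begin{equation}
\sum_i\E\langle\widehat u,\psi(y_i)\rangle=(d-2)\,\E\langle m(u),u\rangle>\frac d{10}.\label{eq:attack}
\end{equation}
By Cauchy--Schwarz, the left-hand side is at most $|\theta|\sqrt{nd}$.

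For a second bound, let $\widehat u'$ be the output after $y_i$ is replaced by an independent copy. Conditioned on $u$ and all the samples, the function $\langle\cdot,\psi(y_i)\rangle$ is bounded by $\|\psi(y_i)\|$ on the unit ball. Applying privacy to its positive and negative parts and averaging gives
\[
\E\langle\widehat u,\psi(y_i)\rangle\le\E\langle\widehat u',\psi(y_i)\rangle+(e^\eps-1)\,\E|\langle\widehat u',\psi(y_i)\rangle|+2\delta\,\E\|\psi(y_i)\|.
\]
Given $u$, the vector $\widehat u'$ is independent of $y_i$. So the right-hand side is at most $0+2\eps|\theta|+2\delta|\theta|\sqrt d\le4\eps|\theta|$. Combining both bounds with \eqref{eq:attack},
\[
|\theta|>\frac1{10}\max\left\{\sqrt{\frac dn},\ \frac d{4\eps n}\right\}\ge\frac h{50}.\qedhere
\]
\end{proof}

\section{Proofs of the main theorems}\label{sec:main}

\begin{proof}[Proof of Theorem \ref{thm:eig}]
Let $a=\alpha/26$. The algorithm makes at most $T_1+1$ private calls. Each uses the parameters $\eps_1=\eps/(T_1+1)$, $\delta/(T_1+1)$ and $\beta=0.01/(T_1+1)$, so privacy follows by composition.

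The first call estimates the eigenvalue. It applies Lemma \ref{lem:ptr} with the score $\score_1$ and releases $\log\mu=\log\lambda_j(A)+\mathrm{Lap}(128D/(n\eps_1))$. This is private because, by Lemma \ref{lem:weights}, $\log\lambda_j(A)$ changes by at most $2\|\Delta\|\le64D/n$ between neighbors with scores below $k$.

The remaining calls use the single shift $z=\mu(1+\ii a)$. Since $(s+|z|)/|s-z|\le1+2|z|/(a\mu)\le4/a$, we may take $\Gamma=4/a$. Start from a uniformly random unit vector $x_0$. In round $t$, run Algorithm \ref{alg:solver} with $b=x_t$, and set
\[
p_t=a\mu\operatorname{Im}\widetilde x_z,\qquad x_{t+1}=p_t/\|p_t\|.
\]
Return $x_{t+1}$ once $\|p_t\|\ge1/8$. If a call returns $\bot$ or $T_1$ rounds pass, return a fixed vector. These calls are private by Proposition \ref{prop:privacy}. A sample size $n=\wtO(d/(\eps a))$ ensures both \eqref{eq:n} and $\tau\le c/\sqrt{d\log T_1}$.

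For accuracy, consider the ideal run that uses the same noise, takes $A=\whSigma$ in the first call, and answers the other calls by \eqref{eq:ideal}. Its queries depend on the data only through $\whSigma$. Apply Lemma \ref{lem:rotation} to the first call and Proposition \ref{prop:noclip} to each later query. By a union bound and induction on the calls, the real and ideal runs agree with probability at least $0.98$.

For $n=\wtO(d/a^2+d/(\eps a))$, Lemma \ref{lem:conc} and the Laplace tail bound show that, with probability at least $0.98$, the ideal run has
\[
(1-a/4)\Sigma\preceq\whSigma\preceq(1+a/4)\Sigma\qquad\text{and}\qquad|\log(\mu/\lambda_j(\whSigma))|\le a/4.
\]
Condition on such $\whSigma$ and $\mu$, and put $W=\whSigma/\mu$ and $V=\Sigma/\lambda_j$. Then $W$ has an eigenvalue in $[1-a,1+a]$, and $W-V=V^{1/2}HV^{1/2}$ with $\|H\|\le a$. Taking imaginary parts in \eqref{eq:ideal} shows that the ideal run is distributed as \eqref{eq:inverse} with $\sigma=\tau(1+a^2)^{-1/4}$. By Lemma \ref{lem:inverse}, its output satisfies $\|q(W)^{1/2}x\|\le16a$ with probability at least $0.98$.

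Since $s\le q(s)+3$, we have $x^\top Vx\le2x^\top Wx\le8$. Also $V+I\succeq(W+I)/2$. Therefore
\[
\|(V+I)^{-1/2}(V-I)x\|\le\sqrt2\,\|q(W)^{1/2}x\|+\|H\|\,\|V^{1/2}x\|\le(16\sqrt2+\sqrt8)a\le\alpha.
\]
This is \eqref{eq:goal}, and the total failure probability is at most $0.06$.

For the lower bound, place the instance of Section \ref{sec:lower} in $d'=\lceil d/2\rceil$ coordinates, with $t=1$ and $|\theta|=16\alpha$. Take $\theta>0$ if $j\le d-d'+1$. Otherwise $j\ge d'$, and we take $\theta<0$. Append to each sample independent Gaussian coordinates of variance $4$ or $1/4$, in numbers chosen so that $1+\theta$ is the $j$-th eigenvalue. This preserves privacy.

The relative gap at $\lambda_j$ is at least $8\alpha$, so an $\alpha$-approximate $j$-th eigenvector satisfies $\|xx^\top-vv^\top\|\le1/4$. Let $P$ project onto the orthogonal complement of $b$ within the $d'$ coordinates. Since $2Pvv^\top b=u$, the estimate $\widehat u=2Pxx^\top b$ is within $1/2$ of $u$. Lemma \ref{lem:lower} gives $800\alpha>\sqrt{d'/n}+d'/(\eps n)$, which is the claimed bound on $n$.
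\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:fun}]
Take $\beta=0.01$ and
\[
N=\left\lfloor\min\left\{\frac1{2C_0}\sqrt{\frac nd},\ \frac n{300\,kD\sqrt\kappa}\right\}\right\rfloor.
\]
For a suitable $n_0=\wtO(d/\eps)$, we have $N\ge1$ and $1/N=\wtO(h)$. Run Algorithm \ref{alg:solver} once, with the shifts of Section \ref{sec:rational}. By Lemma \ref{lem:poles}, condition \eqref{eq:n} holds, so the release is private. Following \eqref{eq:rational}, define
\[
\widehat b_f=f(\lambda_+)\,b+\frac1N\operatorname{Re}\sum_{l=1}^Jc_l\sum_{z\in Z_l}z\,\widetilde x_z.
\]
With probability at least $0.97$, the output is ideal and the hypothesis of Lemma \ref{lem:perturb} holds. On this event, for every $f$,
\[
\widehat b_f=r_f(\whSigma)b+\nu(c),\qquad\nu(c)=\frac\tau N\operatorname{Re}\sum_{l=1}^Jc_l\sum_{z\in Z_l}\frac z{\sqrt{|z|}}(\whSigma-z)^{-1}\whSigma^{1/2}g_z,
\]
where $c=(c_1,\dots,c_J)$. Lemmas \ref{lem:approx} and \ref{lem:perturb} give
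\[
\|\widehat b_f-f(\Sigma)b\|\le(5+\kappa/4)\,\omega+\|\nu(c)\|.
\]
Conditioned on $\whSigma$, the vector $\nu(c)$ is a centered Gaussian. By \eqref{eq:sums}, its covariance is
\[
\frac{\tau^2}{N^2}\sum_lc_l^2\sum_{z\in Z_l}|z|\,\whSigma\,|\whSigma-z|^{-2}\preceq\frac{\tau^2\kappa\,\omega^2}4I.
\]
Since $\tau\sqrt d\le1/4$, Lemma \ref{lem:conc} gives $\|\nu(c)\|=O(\sqrt\kappa\,\omega)$ with probability at least $0.99$. The modulus is subadditive, so $\omega=\omega_f(1/N)\le\lceil1/(Nh)\rceil\,\omega_f(h)=\wtO(1)\cdot\omega_f(h)$. This proves the bound for a fixed $f$.

For the simultaneous bound, note that $\nu$ is linear. So $\|\nu(c)\|$ is at most $\omega$ times the maximum of $\|\nu\|$ over the $2^J$ sign vectors. By a union bound, this maximum is $O(\tau\sqrt\kappa(\sqrt d+\sqrt J))$ with probability at least $0.99$. Since $N^2\le n/d$ and $N\le\eps n/d$,
\[
\tau^2J=\wtO\left(\frac{N^3d}{\eps^2n^2}\right)=\wtO\left(\frac1{\eps d}\right).
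\]
This is $\wtO(1)$ when $\eps\ge1/d$, which completes part 1.

For part 2, choose $s,t\in[\lambda_-,\lambda_+]$ with $|\log(s/t)|\le h/100$ and
\[
|f(s)-f(t)|\ge\tfrac12\,\omega_f(h/100)\ge\omega_f(h)/200.
\]
Let $\theta=s/t-1$, so $0<|\theta|\le h/50$. The eigenvalues of $\Sigma_u$ are $s$ and $t$, and the component of $f(\Sigma_u)b$ orthogonal to $b$ is $\frac12(f(s)-f(t))u$. An estimate of $f(\Sigma_u)b$ with error at most $\omega_f(h)/800$ would therefore give an estimate of $u$ with error at most $1/2$, contradicting Lemma \ref{lem:lower}.
\end{proof}

\end{document}
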